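# Robust Ergodic Singular Control without Choosing the Ambiguity Set: The Case of Strongly Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust regulation policy is computed for a prescribed ambiguity set and depends on that choice. We show that the choice can be avoided when the noise enters additively, interventions have proportional costs, and the running cost is $C^2$ and strongly convex.

In dimension one we construct a policy that depends only on the cost data. On every input path, its cost up to time $t$ exceeds that of any given reflecting band by at most $O(\log t)$. It solves the robust ergodic problem for all bounded sets of Lévy triplets at once, and it is within $O(\log t)$ of each finite-horizon minimax value. The order $\log t$ cannot be improved, even if only the jump intensity is unknown.

The main tool is an aggregation theorem. Any $n$ singular controls that keep the state in a fixed bounded set can be merged into one whose total cost exceeds the smallest of theirs by $O(\log n)$, uniformly over paths and horizons. In dimension one the merged control is explicit. In higher dimensions the theorem holds for polyhedral and Euclidean intervention costs. It then gives one policy that is long-run optimal for all ambiguity sets obeying a prescribed bound on drift and second moments.

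**Keywords:** singular stochastic control, robust control, ergodic control, Lévy processes, regret, aggregation of policies

**AMS 2020 Subject Classification:** 93E20, 93E35, 60G51, 68W27

## 1 Introduction

An inventory or a cash balance is moved by small fluctuations and occasional shocks, and a manager pays per unit to move it back. If the law of the noise is known, this is a singular control problem. Its classical solution in one dimension reflects the state at the two ends of a band (Harrison and Taksar, 1983; Baurdoux and Yamazaki, 2015).

If the law is uncertain, the robust approach fixes a set of models and minimizes the worst-case cost. For diffusions, see Ferrari, Li and Riedel (2022), Cohen, Hening and Sun (2022), and Archankul et al. (2025). Azze, D'Auria and Ferrari (2026), called ADF below, consider the long-run average cost of a jump-diffusion whose drift and jump intensity range over intervals. They verify that a band is optimal, given a solution of their free-boundary problem, and compute it for exponential jumps.

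In their experiments the band moves with the lengths of the two intervals, and the band of the reference model loses a fixed percentage in the worst case. This leaves the manager with a hard choice. The intervals should describe how badly the frequency of rare events has been estimated, and a band tuned to the wrong intervals can lose an amount proportional to the elapsed time.

We prove that this choice is unnecessary. Throughout, the noise is additive, interventions have proportional costs, and the running cost $c$ is $C^2$ and strongly convex. An ambiguity set is any bounded set of Lévy triplets, within which nature may switch in response to the past.

Our main result (Theorem 3) is a single one-dimensional policy that is optimal for every ambiguity set. It uses no information on the drift, the volatility, the jump intensity, the jump law or the degree of ambiguity. On every path it stays within $O(\log t)$ of every band, uniformly over the bands in a bounded interval. Its worst-case cost is within $O(\log t)$ of that of a policy designed for the given set and horizon. Theorem 5 shows that this order is optimal.

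The policy comes from an aggregation theorem for arbitrary singular controls. In dimension one, with unit costs $c_U$ and $c_D$, any $n$ policies confined to a compact interval $I$ can be merged for a total fee of at most

$$(c_U+c_D)\,\max_I\frac{|c'|}{c''}\,\log n$$

over the whole infinite horizon (Theorem 1). For policies confined to $I$, the constant is sharp as $n\to\infty$ (Theorem 5).

Theorem 2 gives a fee of order $\log n$ in every dimension, for policies confined to a ball and for polyhedral or Euclidean intervention costs. It leads to Theorem 4, which gives simultaneous optimality in every dimension over any totally bounded family of ambiguity sets with a common bound. The excess cost is logarithmic if the family has polynomial covering numbers.

Data-driven singular control has been studied by Christensen, Strauch and Trottner (2024), Christensen, Holk Thomsen and Trottner (2023), and Pang, Yao and Yin (2026). These papers estimate one fixed stochastic model. In our setting there may be no fixed model to estimate.

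We use instead the soft minimum of costs from Vovk's (1998) aggregating algorithm, whose sharp-constant theory is also the model for Theorem 5(a). Related mixtures underlie universal portfolios (Cover, 1991), including those with transaction costs (Blum and Kalai, 1999; Iyengar, 2005), where capital can be divided among the competing strategies. That curvature yields logarithmic regret is known in online optimization (Hazan, Agarwal and Kale, 2007) and in linear-quadratic control (Foster and Simchowitz, 2020).

The obstacle here is that shifting weight from one policy to another is itself an intervention. General methods for combining algorithms with movement costs lose about $\sqrt t$ (Blum and Burch, 2000; Daniely and Mansour, 2019). The closest work we know is the preprint arXiv:2612.24094. It improves on $\sqrt t$ for strongly convex losses, using exponential weights with a doubled movement penalty and experts whose total movement is logarithmic. A reflecting policy moves an amount linear in $t$, so its movement has to be charged with coefficient exactly one. We achieve this by keeping one soft minimum for each marginal price of intervention. Indexing a potential by such prices recalls the conjugate work function of Sellke (2020).

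Section 2 sets up the model, and Section 3 proves the aggregation theorems. Section 4 constructs the simultaneously optimal policies, and Section 5 gives the lower bounds. Auxiliary proofs are collected in Appendix A.

## 2 Controlled dynamics and the robust ergodic problem

### 2.1 Inputs, policies and costs

The *input* is a càdlàg path $Z:[0,\infty)\to\mathbb R^d$, which describes the uncontrolled system. A *policy* assigns to each input a càdlàg path $Y$ of locally bounded variation, with $Y_{0-}=0$, such that $Y_t$ is a universally measurable function of $(Z_s)_{s\le t}$. The state is $X=Z+Y$. A policy is *confined* to a set if $X_t$ lies in that set for all $t\ge0$ and all inputs. We write $\mathbb B_R$ for the closed centered ball of radius $R$.

Let $K\subset\mathbb R^d$ be compact and convex, with $0$ in its interior. An intervention $v$ costs $\psi(v)=\max_{p\in K}p\cdot v$. Fix radii $\psi_0,\psi_1>0$ with $\mathbb B_{\psi_0}\subset K\subset\mathbb B_{\psi_1}$. The cost up to time $t$ is

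$$J_t(Y)=H_t+C_t,\qquad H_t=\int_0^t c(X_s)\,ds,\qquad C_t=\int_{[0,t]}\psi(dY_s).$$

For $d=1$ we write $K=[-c_D,c_U]$ and $\bar c=c_U+c_D$. Then $C_t=c_UU_t+c_DD_t$, where $Y=U-D$ is the minimal decomposition into nondecreasing paths.

**Assumption 1 (in force throughout).** The function $c$ is nonnegative and $C^2$, and $D^2c\succeq m\,\mathrm{Id}$ for some $m>0$.

For $d=1$ and $a<b$, the *band policy* $Y^{a,b}$ is the Skorokhod reflection on $[a,b]$. We use two results of Burdzy, Kang and Ramanan (2009): the explicit formula in their Theorem 2.6 and the monotonicity in their Proposition 3.3. They show that $Y^{a,b}$ is jointly Borel in $(a,b,Z)$. They also show that, if $a-\varepsilon\le a'\le a<b\le b'\le b+\varepsilon$, then

$$|X^{a',b'}_t-X^{a,b}_t|\le\varepsilon,\qquad U^{a',b'}_t\le U^{a,b}_t,\qquad D^{a',b'}_t\le D^{a,b}_t. \tag{2.1}$$

### 2.2 Ambiguity sets and the robust value

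A triplet $\theta=(\beta,\Sigma,\nu)$ consists of a mean drift, a covariance matrix and a Lévy measure. Its generator is

$$\mathbb L^\theta f(z)=\beta\cdot\nabla f(z)+\tfrac12\operatorname{tr}(\Sigma D^2f(z))+\int\big(f(z+y)-f(z)-y\cdot\nabla f(z)\big)\,\nu(dy).$$

Let $\mathcal U_M$ be the set of triplets with $|\beta|+\operatorname{tr}\Sigma+\int(|y|^2\wedge|y|)\,\nu(dy)\le M$. An *ambiguity set* is a nonempty subset $\Theta$ of some $\mathcal U_M$.

Fix an initial state $x$. Let $\mathcal P(\Theta)$ be the set of laws under which $Z_0=x$ and $Z$ is a special semimartingale whose differential characteristics lie in $\Theta$, $dt\otimes d\mathbb P$-a.e. The robust ergodic value is

$$\gamma(\Theta)=\inf_Y\sup_{\mathbb P\in\mathcal P(\Theta)}\limsup_{t\to\infty}\frac1t\,\mathbb E^{\mathbb P}J_t(Y). \tag{2.2}$$

A singleton $\Theta$ gives the problem with a known Lévy input.

**Remark 1.** Consider the model of ADF with constant drift $\beta_0$, and with a jump law $F$ of mean $m_F$. It corresponds to

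$$\Theta=\{(\beta_0+\sigma\kappa+(\lambda-r)m_F,\ \sigma^2,\ \lambda F):\ |\kappa|\le\delta,\ |\lambda-r|\le\varepsilon r\}.$$

Their feedback distortions produce laws in $\mathcal P(\Theta)$, so all our upper bounds apply to them. Whenever their verification theorem applies, their value equals $\gamma(\Theta)$. Indeed, their inequality $\mathbb L^\theta V+c\le\gamma$ on the band holds for each $\theta\in\Theta$, and so it bounds the cost of that band under all of $\mathcal P(\Theta)$.

Let $\varrho(\theta,\theta')$ be the supremum of $|\mathbb L^\theta f(0)-\mathbb L^{\theta'}f(0)|$ over all $f\in C^3$ whose first three derivatives are bounded by one. The same letter denotes the associated Hausdorff distance between ambiguity sets. The following auxiliary result supplies the policies that we shall aggregate. It is proved in Appendix A.1.

**Proposition 1.** *For each $M$ there are constants $R,B<\infty$ and $\varepsilon_0\in(0,1)$, depending only on $(M,c,K,x)$, such that the following holds for every ambiguity set $\Theta\subset\mathcal U_M$.*

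*(i) Every policy satisfies $\sup_{\mathbb P\in\mathcal P(\Theta)}\mathbb E^{\mathbb P}J_t(Y)\ge\gamma(\Theta)t-B$ for all $t\ge0$.*

*(ii) For each $\varepsilon\in(0,\varepsilon_0]$ there is a policy $Y^{\Theta,\varepsilon}$, confined to $\mathbb B_R$, such that*

$$\mathbb E^{\mathbb P}J_t(Y^{\Theta,\varepsilon})\le(\gamma(\Theta)+B\varepsilon)t+B,\qquad t\ge0,$$

*whenever $\mathbb P\in\mathcal P(\Theta')$, $\Theta'\subset\mathcal U_M$ and $\varrho(\Theta,\Theta')\le\varepsilon^5$. If $d=1$, it can be taken to be a band policy.*

## 3 Pathwise aggregation of singular controls

This section uses no law for the input. A *weighted family* is a collection of policies $(Y^\alpha)$ together with a probability measure $\pi$ on the index set. We require the family to be countable or jointly Borel in $(\alpha,Z)$. For $\eta>0$, its soft minimum is

$$S^\eta_t=-\frac1\eta\log\int e^{-\eta J_t(Y^\alpha)}\,\pi(d\alpha).$$

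For every set $E$ of indices with $\pi(E)>0$,

$$S_t^\eta\le\sup_{\alpha\in E}J_t(Y^\alpha)+\frac1\eta\log\frac1{\pi(E)}. \tag{3.1}$$

We want a policy that costs no more than $S^\eta$. Both constructions rest on the next lemma, which is proved in Appendix A.2.

**Lemma 1.** *Let $A^\alpha$ be càdlàg paths, measurable in $\alpha$, such that $A^\alpha-H^\alpha$ is nonnegative and nondecreasing. Put $\Phi_t=-\eta^{-1}\log\int e^{-\eta A^\alpha_t}\pi(d\alpha)$, and let $w_t$ be the probability measure proportional to $e^{-\eta A^\alpha_t}\pi(d\alpha)$. Then*

$$t\mapsto\Phi_t-\int_0^t\!\!\int c(X^\alpha_s)\,w_s(d\alpha)\,ds$$

*is càdlàg, nonnegative and nondecreasing.*

### 3.1 An explicit formula in dimension one

**Theorem 1 (Explicit aggregation).** *Let $d=1$, and let $I$ be a closed interval on which $c''\ge k|c'|$ for some $k>0$. Put $\eta=k/\bar c$. For a weighted family confined to $I$, define*

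$$\mathcal M^+_t=\int e^{-\eta(H^\alpha_t+\bar cU^\alpha_t)}\pi(d\alpha),\qquad \mathcal M^-_t=\int e^{-\eta(H^\alpha_t+\bar cD^\alpha_t)}\pi(d\alpha),\qquad \hat Y_t=\frac1k\log\frac{\mathcal M^-_t}{\mathcal M^+_t}. \tag{3.2}$$

*Then $\hat Y$ is a policy confined to $I$, and $J_t(\hat Y)\le S^\eta_t$ for every input and every $t\ge0$.*

*Proof.* **Step 1. The running cost.** Let $w^\pm_t$ be the probability measures obtained by normalizing the integrands of $\mathcal M^\pm_t$, and put $\hat X=Z+\hat Y$. Since $\eta\bar c(U^\alpha-D^\alpha)=kY^\alpha$,

$$e^{k\hat X_t}=\int e^{kX^\alpha_t}w^+_t(d\alpha),\qquad e^{-k\hat X_t}=\int e^{-kX^\alpha_t}w^-_t(d\alpha).$$

In particular $\hat X_t\in I$. The inequality $c''\ge kc'$ says that $c(z)$ is a convex function of $e^{kz}$ on $I$. The inequality $c''\ge-kc'$ says that it is a convex function of $e^{-kz}$. Jensen's inequality therefore gives, for both signs,

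$$c(\hat X_t)\le\int c(X^\alpha_t)\,w^\pm_t(d\alpha). \tag{3.3}$$

**Step 2. The interventions.** Let $\hat H_t=\int_0^tc(\hat X_s)\,ds$, and define $\hat U$ and $\hat D$ by

$$\bar c\,\hat U=-\frac1\eta\log\mathcal M^+-\hat H,\qquad \bar c\,\hat D=-\frac1\eta\log\mathcal M^--\hat H.$$

By Lemma 1 and (3.3), both paths are càdlàg, nonnegative and nondecreasing. Their difference is $\hat Y$, so $\hat Y$ is a policy.

**Step 3. The total cost.** The minimal decomposition of $\hat Y$ costs no more than $(\hat U,\hat D)$. Hence

$$J_t(\hat Y)\le\hat H_t+c_U\hat U_t+c_D\hat D_t=-\frac1\eta\log\Big[(\mathcal M^+_t)^{c_U/\bar c}(\mathcal M^-_t)^{c_D/\bar c}\Big].$$

By Hölder's inequality, the bracket is at least $\int e^{-\eta J_t(Y^\alpha)}\pi(d\alpha)$. ∎

**Remark 2.** Take $c(z)=z^2$ and $c_U=c_D=1$, as in the main experiments of ADF. If the nominal band and the robust band both lie in $[-R,R]$, we may take $k=1/R$. With equal weights, the policy (3.2) never pays more than $2R\log2$ in total above the cheaper of the two bands.

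### 3.2 The case of several dimensions

Formula (3.2) uses two potentials, one for each extreme point of $K$. In general we use one potential for each $p\in K$, and we replace the formula by a convex program.

**Assumption 2 (Intervention costs).** Either $K$ is a polytope, or there is $\rho>0$ such that $|p-p_0|^2\le2\rho\,\omega\cdot(p_0-p)$ whenever $p\in K$ and $\omega$ is an outer unit normal to $K$ at $p_0$.

The first case covers finitely many positively spanning control directions with positive unit costs. The second covers the Euclidean norm. The assumption enters only through the following lemma, proved in Appendix A.3.

**Lemma 2.** *Under Assumption 2 there is $L=L(K)>0$ with the following property. Let $g\in C^2(\mathbb R^d)$ satisfy $g\ge0$ and $-\Lambda\,\mathrm{Id}\preceq D^2g\preceq0$ on $K$. Suppose that no $v\neq0$ satisfies*

$$g(p)\ge\psi(v)-p\cdot v\qquad\text{for all }p\in K. \tag{3.4}$$

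*Then $|\nabla g(0)|\le L\Lambda$.*

**Theorem 2 (Aggregation in every dimension).** *Let Assumption 2 hold. For $R>0$, put $G=\max_{\mathbb B_{R+2}}|\nabla c|$ and*

$$\eta=\min\Big\{\frac{\log2}{2\psi_1R},\ \frac1{2LR^2},\ \frac m{8G(L+\psi_1)}\Big\}.$$

*For every weighted family confined to $\mathbb B_R$ and every $\varepsilon\in(0,1]$, there is a policy $\hat Y$, confined to $\mathbb B_{R+2}$, such that $J_t(\hat Y)\le S^\eta_t+G\varepsilon$ for every input and every $t\ge0$.*

*Proof.* **Step 1. The potentials.** For $p\in\mathbb R^d$, put

$$\Phi_t(p)=-\frac1\eta\log\int e^{-\eta(J_t(Y^\alpha)-p\cdot Y^\alpha_t)}\pi(d\alpha),$$

and let $w_{t,p}$ be the normalized integrand. For $p\in K$ we have $\psi(v)\ge p\cdot v$ for all $v$, so Lemma 1 applies to $\Phi(p)$.

Let $\mu_t(p)$ be the mean of $Y^\alpha_t$ under $w_{t,p}$, and let

$$s_t=\int|Y^\alpha_t-\mu_t(0)|^2\,w_{t,0}(d\alpha)\le R^2.$$

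Both $\mu_t(0)$ and $s_t$ are càdlàg, by dominated convergence.

The density of $w_{t,p}$ with respect to $w_{t,0}$ is proportional to $e^{\eta p\cdot X^\alpha_t}$. For $p\in K$ it therefore lies in $[1/2,2]$, and the total variance of $Y^\alpha_t$ under $w_{t,p}$ lies in $[s_t/2,2s_t]$. Moreover $\nabla\Phi_t=-\mu_t$, and $D^2\Phi_t$ is $-\eta$ times the covariance matrix. Thus, on $K$,

$$-2\eta s_t\,\mathrm{Id}\preceq D^2\Phi_t\preceq0,\qquad|\mu_t(p)-\mu_t(0)|\le2\eta\psi_1s_t. \tag{3.5}$$

We shall construct a piecewise constant $\hat Y$ such that $A_t=J_t(\hat Y)-G\varepsilon(1-e^{-t})$ satisfies

$$A_t-p\cdot\hat Y_t\le\Phi_t(p)\qquad\text{for all }p\in K. \tag{3.6}$$

The case $p=0$ gives the asserted bound. Before the intervention at time zero, (3.6) holds because $\Phi_0\ge0$ on $K$.

**Step 2. An intervention.** Suppose that at time $t$ the current values $(A,y)$ satisfy (3.6). Maximize $A'$ over the pairs $(A',y')$ such that

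$$A'\ge A+\psi(y'-y),\qquad A'-p\cdot y'\le\Phi_t(p)\quad\text{for all }p\in K.$$

This set is convex and contains $(A,y)$. It is compact, since $A'\le\Phi_t(0)$. Take the maximizer whose $y'$ has least norm, which is a measurable choice, and move to $y'$. The cost paid is $\psi(y'-y)\le A'-A$, so (3.6) is preserved.

Let $g(p)=\Phi_t(p)+p\cdot y'-A'$. If some $v\ne0$ satisfied (3.4), then $(A'+\psi(v),y'+v)$ would be feasible and strictly better. Lemma 2 and (3.5) therefore give

$$|y'-\mu_t(0)|\le2L\eta s_t. \tag{3.7}$$

**Step 3. The intervention times.** We intervene at $\tau_0=0$ and then at

$$\tau_{i+1}=\inf\{t>\tau_i:\ |\hat Y_{\tau_i}-\mu_t(0)|\ge2L\eta s_t+\varepsilon e^{-t}\}.$$

By (3.7) and right-continuity, $\tau_{i+1}>\tau_i$, and a finite infimum is attained. In that case

$$|\mu_{\tau_{i+1}}(0)-\mu_{\tau_i}(0)|+2L\eta\,|s_{\tau_{i+1}}-s_{\tau_i}|\ge\varepsilon e^{-\tau_{i+1}}.$$

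Since $\mu(0)$ and $s$ have left limits, the times $\tau_i$ cannot accumulate. Hence $\hat Y$ is a policy. At all times it satisfies

$$|\hat Y_t-\mu_t(0)|\le2L\eta s_t+\varepsilon e^{-t}\le2,$$

so it is confined to $\mathbb B_{R+2}$.

**Step 4. Between interventions.** Let $p\in K$. The last display, (3.5) and strong convexity give

$$\begin{aligned}c(\hat X_t)&\le c(Z_t+\mu_t(p))+2G(L+\psi_1)\eta s_t+G\varepsilon e^{-t}\\&\le\int c(X^\alpha_t)\,w_{t,p}(d\alpha)-\frac m4s_t+\frac m4s_t+G\varepsilon e^{-t}.\end{aligned}$$

By Lemma 1, while $\hat Y$ is held fixed, $A_t$ increases by no more than $\Phi_t(p)$ does. So (3.6) persists up to $\tau_{i+1}$, including the instant just before the next intervention. Induction on $i$ completes the proof. ∎

## 4 Policies that are optimal for many ambiguity sets at once

### 4.1 The one-dimensional case

For integers $R\ge1$, define $k_R$ by $1/k_R=\max_{|z|\le R+1}|c'(z)|/c''(z)$.

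**Theorem 3 (A universal policy).** *Let $d=1$. There is a policy $Y^*$, depending only on $(c,c_U,c_D)$, with the following properties.*

*(a) For each integer $R\ge1$ there is $B_R<\infty$ such that, for every input and every $t\ge0$,*

$$J_t(Y^*)\le\inf_{-R\le a<b\le R}J_t(Y^{a,b})+\frac{2\bar c}{k_R}\log(1+t)+B_R.$$

*(b) For each $M$ there is $B'<\infty$, depending only on $M$, $x$ and the cost data, such that for every ambiguity set $\Theta\subset\mathcal U_M$ and every $t\ge0$,*

$$\sup_{\mathbb P\in\mathcal P(\Theta)}\mathbb E^{\mathbb P}J_t(Y^*)\le\gamma(\Theta)\,t+B'\log(2+t).$$

*In particular, $Y^*$ attains the infimum in (2.2) for every ambiguity set.*

*Proof.* **Step 1. Bands in a fixed interval.** Let $Y^R$ be the policy (3.2) for $I=[-R-1,R+1]$ and the family of all bands in $I$. We take $\pi$ uniform on the triangle of their endpoints, which has area $2(R+1)^2$.

Fix $t$ and $-R\le a<b\le R$, and put $\varepsilon=1/(1+t)$. By (2.1), each band with endpoints in $E=[a-\varepsilon,a]\times[b,b+\varepsilon]$ costs at most $J_t(Y^{a,b})+\max_I|c'|$. Theorem 1 and (3.1) give

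$$J_t(Y^R)\le J_t(Y^{a,b})+\max_I|c'|+\frac{\bar c}{k_R}\log\big(2(R+1)^2(1+t)^2\big). \tag{4.1}$$

**Step 2. Removing the bound on the bands.** Put $\eta_R=k_R/\bar c$ and $\sigma_R=\inf\{t:J_t(Y^1)\ge R^2\}$. These times increase to infinity on every input. We define policies $\hat Y^R$, confined to $[-R-1,R+1]$, starting from $\hat Y^1=Y^1$.

For $R\ge2$, let $\tilde Y^R$ equal $\hat Y^{R-1}$ before $\sigma_R$ and $Y^R$ from $\sigma_R$ on. Let $\hat Y^R$ be the aggregate (3.2) of $\hat Y^{R-1}$ and $\tilde Y^R$, with weights $q_R=\exp(-\eta_R2^{-R})$ and $1-q_R$. Then

$$J_t(\hat Y^R)\le J_t(\hat Y^{R-1})+2^{-R},\qquad J_t(\hat Y^R)\le J_t(\tilde Y^R)+\frac1{\eta_R}\log\frac1{1-q_R}. \tag{4.2}$$

By the first inequality, applied at the earlier levels, $\tilde Y^R$ costs at most $R^2+1$ before $\sigma_R$. The switch at $\sigma_R$ adds at most $\bar c(2R+1)$ to the cost of $Y^R$. Hence

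$$J_t(\tilde Y^R)\le J_t(Y^R)+R^2+1+\bar c(2R+1). \tag{4.3}$$

As long as two policies agree, formula (3.2) returns their common value. So $\hat Y^R=\hat Y^{R-1}$ on $[0,\sigma_R)$, and $Y^*=\lim_R\hat Y^R$ is a policy. By (4.2), $J_t(Y^*)\le J_t(\hat Y^R)+1$ for every $R$. Together with (4.1)–(4.3), this proves (a).

**Step 3. The robust bound.** Take $R$ from Proposition 1, rounded up to an integer. Apply (a) to the band $Y^{\Theta,\varepsilon}$, take expectations, and let $\varepsilon\downarrow0$ with $t$ fixed. This proves (b). ∎

By Proposition 1(i), a policy designed for a particular $\Theta$ and a particular horizon $t$ can improve on the worst-case cost of $Y^*$ by at most $O(\log t)$.

**Remark 3.** In the setting of Remark 1, $Y^*$ attains the robust value $\gamma(\Theta)$ for all radii $(\delta,\varepsilon)$ at once. It also attains the ordinary optimal value under each constant model, including the reference model. In the long run there is thus no trade-off between nominal and worst-case performance.

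The policy also meets the admissibility condition $\mathbb E|X^*_t|=o(t)$ of ADF. The construction gives $|X^*_t|\le2+J_t(Y^1)^{1/2}$. Moreover $\mathbb EJ_t(Y^1)=O(t)$. This follows from (4.1) and Dynkin's formula for the band $[-1,1]$, applied to a smooth function that equals $|z|$ outside that band.

### 4.2 The multidimensional case

For a family $\mathfrak F$ of ambiguity sets, let $\mathcal N(\varepsilon)$ be the least number of members of $\mathfrak F$ such that every member is within $\varrho$-distance $\varepsilon$ of one of them.

**Theorem 4.** *Let $d\ge1$, and let Assumption 2 hold. Let $\mathfrak F$ be a family of ambiguity sets contained in one $\mathcal U_M$, with $\mathcal N(\varepsilon)<\infty$ for all $\varepsilon>0$. Put $\varepsilon_j=2^{-j}\varepsilon_0$. There are a policy $\hat Y$, confined to a ball, and a constant $B'$ such that*

$$\sup_{\mathbb P\in\mathcal P(\Theta)}\mathbb E^{\mathbb P}J_t(\hat Y)\le\gamma(\Theta)\,t+B'\inf_{j\ge1}\big\{\varepsilon_jt+j+\log\mathcal N(\varepsilon_j^5)\big\}$$

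*for all $\Theta\in\mathfrak F$ and $t\ge0$. Hence $\hat Y$ attains the infimum in (2.2) for every $\Theta\in\mathfrak F$. If $\mathcal N(\varepsilon)$ grows at most polynomially in $1/\varepsilon$, the last term is $O(\log(2+t))$.*

*Proof.* For each $j\ge1$, take a minimal $\varepsilon_j^5$-net $(\Theta_{j,i})_i$ of $\mathfrak F$. Give the policy $Y^{\Theta_{j,i},\varepsilon_j}$ the weight $2^{-j}/\mathcal N(\varepsilon_j^5)$. All these policies are confined to the same ball. Let $\hat Y$ be their aggregate from Theorem 2.

Given $\Theta$ and $j$, choose $i$ with $\varrho(\Theta,\Theta_{j,i})\le\varepsilon_j^5$. Proposition 1(ii), applied to $Y^{\Theta,\varepsilon_j}$, gives $\gamma(\Theta_{j,i})\le\gamma(\Theta)+B\varepsilon_j$. Applied to $Y^{\Theta_{j,i},\varepsilon_j}$, it then bounds the cost of that policy under $\mathcal P(\Theta)$ by $(\gamma(\Theta)+2B\varepsilon_j)t+B$. The displayed inequality follows from Theorem 2 and (3.1). For the last claim, take $j=\lceil\log_2(2+t)\rceil$. ∎

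**Remark 4.** Theorem 4 covers the family of *all* nonempty subsets of $\{\theta\in\mathcal U_M:\int|y|^2\nu(dy)\le M\}$. To see this, normalize the test functions that define $\varrho$ by $f(0)=0$. They form a totally bounded set for local $C^2$ convergence. On this set the maps $f\mapsto\mathbb L^\theta f(0)$ are uniformly bounded and uniformly equicontinuous, since jumps larger than $u$ contribute at most $2M/u$. By the Arzelà–Ascoli theorem the triplets are totally bounded for $\varrho$, and hence so is the family of their subsets.

Polynomial covering numbers hold whenever $\Theta$ depends Hölder-continuously on a parameter in a bounded subset of a Euclidean space. An example is the multidimensional version of Remark 1, with a box of drifts and an interval of intensities for each of finitely many given jump laws. The centers and radii may be unknown within a bounded range.

## 5 Sharpness: The case of an unknown jump intensity

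Both lower bounds come from uncertainty about the frequency of large shocks.

**Theorem 5 (Lower bounds).** *Let $d=1$.*

*(a) Let $I$ be a nondegenerate compact interval, and let $\varkappa<\bar c\max_I|c'|/c''$. For all large $n$ there are band policies $Y^1,\dots,Y^n$ confined to $I$, and a horizon $T$, with the following property. Every policy $Y$ confined to $I$ satisfies $J_T(Y)>\min_iJ_T(Y^i)+\varkappa\log n$ on some input.*

*(b) There are constants $\ell,\varkappa,B>0$ and a compact interval $\mathcal I\subset(0,\infty)$ with the following property. Let $\theta_\lambda$ be the triplet of $Z_t=x+t-\ell N_t$, where $N$ is a Poisson process of intensity $\lambda$. Then every policy satisfies*

$$\sup_{\lambda\in\mathcal I}\big\{\mathbb E^{\theta_\lambda}J_T(Y)-\gamma(\{\theta_\lambda\})T\big\}\ge\varkappa\log T-B,\qquad T\ge1.$$

*Proof.* **Step 1. An estimation bound.** Let $Q$ be a nondegenerate compact interval on which $c'>0$. For $b\in Q$, put

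$$\lambda=\lambda(b)=c'(b)/\bar c,\qquad f_b(z)=c(z)-\bar c\lambda z.$$

The function $f_b$ is minimized at $b$. Write $\mathbb E_b$ for expectation when $N$ has intensity $\lambda(b)$. The Fisher information about $b$ in $(N_s)_{s\le t}$ is $t\lambda'(b)^2/\lambda(b)\le i_Qt$, where $i_Q=\max_Q(c'')^2/(\bar cc')$.

Fix a smooth prior density $\chi$ on $Q$ that vanishes at the endpoints and has finite Fisher information $i_0$. The van Trees inequality (Gill and Levit, 1995) states that every estimator $\hat b$ based on $(N_s)_{s\le t}$ satisfies

$$\int_Q\mathbb E_b(\hat b-b)^2\,\chi(b)\,db\ge\frac1{i_Qt+i_0}. \tag{5.1}$$

We shall also use the identity

$$J_T(Y)=H_T+\bar cU_T+c_D(Z_T-X_T). \tag{5.2}$$

**Step 2. Proof of (a).** Write $I=[a,a+\ell]$. After reflecting the line if necessary, continuity lets us choose $Q$ in the interior of $I$ with $m_Q/i_Q>\varkappa$, where $m_Q=\min_Qc''$. Let $T=n^2$, and take the input $Z_t=a+Tt-\ell N_t$. Let $Y^i$ be the band $[a,b_i]$, where $b_1,\dots,b_n$ is a uniform grid on $Q$. The $O(1)$ terms below are uniform in $n$, $b$ and $Y$.

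At each jump, a policy confined to $I$ must push upward by at least $a+\ell-X_{t-}$. By (5.2) and compensation of $N$,

$$\mathbb E_bJ_T(Y)\ge\mathbb E_b\int_0^Tf_b(X_t)\,dt+\bar c\lambda(a+\ell)T+c_D\mathbb E_bZ_T-O(1).$$

For $Y^i$, equality holds up to $O(1)$, because these forced pushes are its only upward interventions.

The state of $Y^i$ equals $b_i$ except during a total time of at most $(N_T+1)\ell/T$, which has bounded mean. For the grid point nearest to $b$, we have $f_b(b_i)-f_b(b)=O(1/T)$. Therefore

$$\mathbb E_b\big[J_T(Y)-\min_iJ_T(Y^i)\big]\ge\mathbb E_b\int_0^T\big(f_b(X_t)-f_b(b)\big)\,dt-O(1).$$

By convexity, the integrand is at least $\frac{m_Q}2(\hat b_t-b)^2$, where $\hat b_t$ is the projection of $X_t$ onto $Q$. Average over $\chi$ and use (5.1). The mean excess cost is then at least

$$\frac{m_Q}{2i_Q}\log T-O(1)=\frac{m_Q}{i_Q}\log n-O(1).$$

For large $n$ this exceeds $\varkappa\log n$, and so does the excess cost on some input.

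**Step 3. The best band in (b).** Take $R$ from Proposition 1 with $M=1$. Enlarge it so that $R\ge1$ and the minimizer of $c$ lies in $(-R,R)$. Put $\ell=2R$. Choose $Q\subset(-R,R)$ such that $0<\lambda(b)\le1/\ell$ on $Q$, and let $\mathcal I=\lambda(Q)$. Then $\theta_\lambda=(1-\lambda\ell,0,\lambda\delta_{-\ell})\in\mathcal U_1$.

Under a band $[a',b']\subset[-R,R]$, every jump restarts the state at $a'$. From the first jump on, the state thus agrees with a stationary process whose marginal is the law of $\min(a'+\mathbf e,b')$, where $\mathbf e$ is exponential with rate $\lambda$. By (5.2), the expected cost is $Tj(a',b')+O(1)$, uniformly over these bands and over $b\in Q$, where

$$j(a',b')=\mathbb Ef_b\big(\min(a'+\mathbf e,b')\big)+\bar c\lambda(a'+\ell)+c_D(1-\lambda\ell).$$

Minimize this continuous function over $-R\le a'\le b'\le R$. If $a'\le b$, then $b'=b$ is a best choice, because $f_b$ decreases up to $b$ and increases afterwards. If $a'>b$, then $j(a',b')\ge j(a',a')\ge j(b,b)$. Finally, the left derivative of $j(\cdot,b)$ at $b$ is $\bar c\lambda>0$.

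So the minimum is attained by a nondegenerate band $Y^b$ whose upper barrier is $b$. By Proposition 1(ii), this minimum is at most $\gamma_b:=\gamma(\{\theta_{\lambda(b)}\})$. Hence $\mathbb E_bJ_T(Y^b)\le\gamma_bT+O(1)$.

**Step 4. Proof of (b).** Strong convexity gives

$$J_T\Big(\frac{Y+Y^b}2\Big)\le\frac{J_T(Y)+J_T(Y^b)}2-\frac m8\int_0^T|X_t-X^b_t|^2dt.$$

Applying Proposition 1(i) to the midpoint policy, we obtain

$$\mathbb E_bJ_T(Y)-\gamma_bT\ge\frac m4\int_0^T\mathbb E_b|X_t-X_t^b|^2dt-O(1).$$

For $t\ge\ell$, consider the event that $N$ has no jump in $(t-\ell,t]$. It has probability at least $1/e$ and is independent of $(N_s)_{s\le t-\ell}$. On this event $X^b_t=b$, while $X_t$ equals a function of $(N_s)_{s\le t-\ell}$ that does not depend on $b$. By (5.1), the supremum over $b$ of the left side is therefore at least

$$\frac m{4e}\int_\ell^{T\vee\ell}\frac{dt}{i_Qt+i_0}-O(1).$$

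This proves (b). ∎

## 6 Concluding remarks

For additive noise and a strongly convex running cost, a manager in dimension one need not specify an ambiguity set. Not knowing it costs at most order $\log t$, and this order cannot be improved. Hedging between finitely many bounded policies costs only a bounded amount, and this remains true in every dimension under Assumption 2.

We have not determined the best constant in front of $\log t$ in Theorem 3, nor whether Assumption 2 can be dropped. Fixed intervention costs, running costs without curvature, and the state-dependent reference drift allowed in the general formulation of ADF are not covered.

## Appendix A. Auxiliary proofs

### A.1 Proof of Proposition 1

We use a time discretization in the manner of Nisio (1976), and the mollification of convex Bellman inequalities as in Krylov (2000). The letter $B$ denotes constants that depend only on $(M,c,K,x)$ and may change from line to line.

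Let $\xi^\theta$ be the Lévy process with triplet $\theta\in\mathcal U_M$, started at zero. For $h\in(0,1]$ we have the standard bounds

$$|\mathbb E\xi^\theta_h|\le Mh,\qquad\mathbb E|\xi^\theta_h|\le B\sqrt h,\qquad|\mathbb L^\theta f|\le B(\|\nabla f\|_\infty+\|D^2f\|_\infty).$$

**Step 1. A discrete ergodic equation.** Let $\mathcal C$ be the set of convex functions $f$ with $f(z)\le f(y)+\psi(y-z)$ for all $y,z$. They are $\psi_1$-Lipschitz. For $f\in\mathcal C$, put

$$\mathsf Sf(z)=\sup_{\theta\in\Theta}\mathbb Ef(z+\xi^\theta_h),\qquad\mathsf Tf(z)=\min_y\{\psi(y-z)+hc(y)+\mathsf Sf(y)\}.$$

Both operators map $\mathcal C$ into itself, and Jensen's inequality gives $\mathsf Sf\ge f-h\psi_1M$.

The minimizer $y$ is unique. Comparison with $y=0$ gives $hc(y)\le hc(0)+2\psi_1|y|$, so it lies in a centered closed ball $O$ that does not depend on $f$ or $z$. Hence $\mathsf Tf=\mathsf E(\mathsf Tf|_O)$, where $\mathsf Eu(z)=\min_{y\in O}\{u(y)+\psi(y-z)\}$.

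The map $u\mapsto(\mathsf T\mathsf Eu-\mathsf T\mathsf Eu(0))|_O$ is continuous in the supremum norm. It preserves the compact convex set $\{f|_O:f\in\mathcal C,\ f(0)=0\}$. Schauder's theorem yields $V\in\mathcal C$ and $\gamma_h\in\mathbb R$ with $V(0)=0$ and $\mathsf TV=V+h\gamma_h$.

Let $\Pi z$ be the minimizer in $\mathsf TV(z)$. It is continuous in $z$, and

$$V+h\gamma_h\le hc+\mathsf SV, \tag{A.1}$$

$$\mathsf SV-V+h\,c\circ\Pi\le h\gamma_h, \tag{A.2}$$

$$V(z)=V(\Pi z)+\psi(\Pi z-z). \tag{A.3}$$

Here (A.1) is the choice $y=z$, and (A.2) follows from $\mathsf SV\in\mathcal C$. For (A.3), use (A.1) at $\Pi z$ for one inequality and $V\in\mathcal C$ for the other.

Let $\varphi(z)=2\psi_1\sqrt{1+|z|^2}$. The function $V-\varphi$ attains its maximum at some $z_0\in\mathbb B_2$, where $\mathsf SV-V\le\mathsf S\varphi-\varphi\le Bh$. By (A.1), $\gamma_h\le B$. By (A.2),

$$0\le c\circ\Pi\le\gamma_h+\psi_1M\le\Gamma$$

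for a constant $\Gamma$ independent of $h$ and $\Theta$. Choose $R$ so that $\{c\le\Gamma\}\subset\mathbb B_{R-2}$. Let $\gamma$ be the limit of $\gamma_h$ along some sequence $h\downarrow0$.

**Step 2. The lower bound.** The function $c^\flat=\min(c,\Gamma)$ is Lipschitz. Inequality (A.1) remains true with $c^\flat$ in place of $c$, because $\mathsf SV\ge V-h\psi_1M$.

Choose $\theta(z)\in\Theta$, constant on the cells of a fine grid, such that $\mathbb EV(z+\xi_h^{\theta(z)})\ge\mathsf SV(z)-h^2$. Given a policy $Y$, let $\mathbb P\in\mathcal P(\Theta)$ use the triplet $\theta(X_{ih})$ on $(ih,(i+1)h]$. Fix $t\ge1$. We may assume $\mathbb EJ_t(Y)<\infty$.

For $(i+1)h\le t$, the property $V\in\mathcal C$ gives

$$\mathbb E\big[V(X_{(i+1)h})-V(X_{ih})+C_{(i+1)h}-C_{ih}+hc^\flat(X_{ih})\big]\ge h\gamma_h-h^2.$$

The Lipschitz property of $c^\flat$ gives

$$hc^\flat(X_{ih})\le\int_{ih}^{(i+1)h}\big(c(X_s)+B|Z_s-Z_{ih}|\big)ds+Bh\,(C_{(i+1)h}-C_{ih}).$$

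Sum over $i$. The initial intervention and a final incomplete period are handled by $V\in\mathcal C$ and $\mathbb E|\xi^\theta_h|\le B\sqrt h$. For $s\le t$ we obtain

$$\mathbb EV(X_s)+(1+Bh)\,\mathbb EJ_s(Y)\ge(\gamma_h-B\sqrt h)s-B.$$

To remove the terminal term, put $u=s-t+1$ and integrate over $s\in[t-1,t]$ against the density $2u$. We have

$$\int_{t-1}^t2uJ_s\,ds\le J_t-\int_{t-1}^tu^2c(X_s)\,ds.$$

Also $2uV(z)-u^2c(z)\le B$ for all $z$ and all $u\in[0,1]$, because $c$ grows at least quadratically. It follows that

$$\mathbb EJ_t(Y)\ge(\gamma_h-B\sqrt h)t-B.$$

For $t<1$ this is trivial after enlarging $B$. The law $\mathbb P$ does not depend on $t$. Letting $h\downarrow0$ along the chosen sequence gives $\gamma(\Theta)\ge\gamma$, and it gives (i) with $\gamma$ in place of $\gamma(\Theta)$.

**Step 3. Smoothing.** Put $\varepsilon_0=\psi_0/(2\psi_1)$, let $\varepsilon\le\varepsilon_0$, and set $\zeta=\varepsilon^2$. Convolve $V$ and $\Pi$ with a standard even mollifier supported in $\mathbb B_\zeta$, and call the results $W$ and $\tilde\Pi$. Then $\|D^jW\|_\infty\le B\zeta^{1-j}$ for $j=1,2,3$. The map $\tilde\Pi$ is Lipschitz, with values in $\mathbb B_{R-2}$.

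By (A.2) and the convexity of $c$, every $\theta\in\Theta$ satisfies

$$h^{-1}\big(\mathbb EW(z+\xi^\theta_h)-W(z)\big)+c(\tilde\Pi z)\le\gamma_h.$$

The function $\mathbb L^\theta W$ is $B\zeta^{-2}$-Lipschitz. By Dynkin's formula, the first term therefore differs from $\mathbb L^\theta W(z)$ by at most $B\zeta^{-2}\sqrt h$.

Take $h$ in the chosen sequence with $\zeta^{-2}\sqrt h\le\varepsilon$ and $|\gamma_h-\gamma|\le\varepsilon$. Changing $\theta$ by at most $2\varepsilon^5$ in the distance $\varrho$ changes $\mathbb L^\theta W$ by at most $B\varepsilon$. For $\Theta'$ as in (ii), we conclude that

$$\mathbb L^{\theta'}W+c\circ\tilde\Pi\le\gamma+B\varepsilon\quad\text{on }\mathbb R^d,\qquad\theta'\in\Theta'. \tag{A.4}$$

**Step 4. The policies.** We construct a policy with two properties. First, $|\tilde\Pi X_t-X_t|\le2\varepsilon$ at all times. Second, every intervention lowers $W$ by at least $1-\varepsilon\psi_1/\psi_0$ times its cost.

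If $d=1$, then $\Pi$ is the projection onto an interval $[a,b]$, possibly a point. By (A.3), $W'=-c_U$ on $(-\infty,a-\zeta]$ and $W'=c_D$ on $[b+\zeta,\infty)$. So the band $[a-\zeta,b+\zeta]$ has both properties.

For general $d$, (A.3) and Jensen's inequality give

$$W(z)\ge W(\tilde\Pi z)+\psi(\tilde\Pi z-z)-\psi_1\zeta.$$

If $|\tilde\Pi z-z|>\varepsilon$, the step from $z$ to $\tilde\Pi z$ therefore has the second property, and it lowers $W$ by at least $\psi_0\varepsilon/2$. Since $W$ is bounded on $\mathbb B_R$, finitely many iterations of $\tilde\Pi$ lead to a point $z'$ with $|\tilde\Pi z'-z'|\le\varepsilon$.

The policy waits while $|\tilde\Pi X-X|<2\varepsilon$, and otherwise jumps to the first such iterate. Its interventions do not accumulate, because $\tilde\Pi$ is Lipschitz and $Z$ is càdlàg. By subadditivity of $\psi$, it has both properties.

In either case the policy is confined to $\mathbb B_R$, and $c(X_t)\le c(\tilde\Pi X_t)+B\varepsilon$. Apply Itô's formula to $W(X)$ under $\mathbb P\in\mathcal P(\Theta')$. The local martingale term is a martingale, since $W$ is Lipschitz and the characteristics lie in $\mathcal U_M$. With (A.4) we obtain

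$$\mathbb E\big[H_t+(1-\varepsilon\psi_1/\psi_0)\,C_t\big]\le(\gamma+B\varepsilon)t+B.$$

This gives (ii) with $\gamma$ in place of $\gamma(\Theta)$. Taking $\Theta'=\Theta$ and letting $\varepsilon\downarrow0$ shows that $\gamma(\Theta)\le\gamma$. Hence $\gamma=\gamma(\Theta)$. ∎

### A.2 Proof of Lemma 1

The path $e^{-\eta A^\alpha}$ is the product of $e^{-\eta H^\alpha}$ and a nonincreasing path bounded by one. Hence

$$e^{-\eta A^\alpha_t}+\eta\int_0^te^{-\eta A^\alpha_s}c(X^\alpha_s)\,ds$$

is nonincreasing and bounded by one.

Put $\mathcal M=e^{-\eta\Phi}$, which is positive, nonincreasing and càdlàg. Put $g_s=\int c(X^\alpha_s)w_s(d\alpha)$. Integrating the last display against $\pi$ shows that $g$ is locally integrable and that $d\mathcal M_t\le-\eta\mathcal M_tg_t\,dt$. So $\mathcal M_t\exp(\eta\int_0^tg_s\,ds)$ is nonincreasing and at most one. Taking logarithms proves the claim. ∎

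### A.3 Proof of Lemma 2

For $p\in K$ we have $|\nabla g(p)-\nabla g(0)|\le\psi_1\Lambda$.

*Suppose that $K$ is a polytope.* Let $F$ be the set of vertices at which $g$ vanishes. Assume that $F$, possibly empty, is contained in a facet with outer normal $\omega$. For small $u>0$, the vector $v=u\omega$ satisfies (3.4) at every vertex. Indeed, the right side vanishes on that facet, and $g>0$ at the other vertices. By concavity, (3.4) then holds on all of $K$, contrary to the hypothesis.

So $F$ lies in no facet, and its barycenter $\bar p$ is an interior point of $K$. For $p\in F$ and $q\in K$, concavity gives

$$0\le g(q)-g(p)\le\nabla g(p)\cdot(q-p)\le\nabla g(0)\cdot(q-p)+2\psi_1^2\Lambda.$$

Average over $p\in F$, and let $q$ range over the largest ball around $\bar p$ contained in $K$. This gives

$$|\nabla g(0)|\le\frac{2\psi_1^2\Lambda}{\operatorname{dist}(\bar p,\partial K)}.$$

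There are finitely many possible sets $F$, so the constant depends only on $K$.

*Suppose that the second alternative of Assumption 2 holds.* Let $p_0$ minimize $g$ over $K$, and put $u=|\nabla g(p_0)|$. If $u>0$, then $\omega=-\nabla g(p_0)/u$ is an outer unit normal at $p_0$. For $p\in K$, Taylor's formula gives

$$g(p)\ge u\,\omega\cdot(p_0-p)-\tfrac\Lambda2|p-p_0|^2\ge(u-\rho\Lambda)\big(\psi(\omega)-p\cdot\omega\big).$$

The hypothesis forces $u\le\rho\Lambda$. Hence $|\nabla g(0)|\le(\rho+\psi_1)\Lambda$. ∎
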